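# On the cost of exact generation from hierarchical completely random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson processes with a hierarchical completely random measure (CRM) prior can be generated exactly without instantiating the atoms of the measures. The known schemes for general CRMs still instantiate every table of the Chinese restaurant franchise, so their cost can be linear in the counts. We give an exact scheme that bypasses the tables as well. It applies to arbitrary Lévy measures and to hierarchies of any depth, and it uses only the Laplace exponents and their derivatives. Up to logarithmic factors, a count of size $n$ costs $n^{1/4}$ operations per level. We prove that the exponent $1/4$ is optimal for this kind of access, even with two levels, one object and a constant error in total variation. When the Lévy densities are non-increasing, as for gamma, stable and sums of generalized gamma processes, the cost is polylogarithmic in the counts.

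## 1 Introduction

In a mixed membership model, each object exhibits several latent features with various multiplicities. A collection of objects is thus described by a count matrix with an unbounded number of columns. The hierarchical Dirichlet process (Teh et al., 2006) and its extensions (Camerlenghi et al., 2019) generate such a matrix one observation at a time. Hierarchical CRM-Poisson models treat each row as a single point process.

Pandey and Dukkipati (2016) showed that the random measures in the latter models can be marginalized out for general Lévy measures. Their scheme draws the dishes, then the number of tables serving each dish, and then the size of every table. All its probabilities are expressed through derivatives of Laplace exponents. James, Lee and Pandey (2023, Theorem 3.1 and Proposition 3.1; 2025) give exact generation for group-specific Lévy measures and more general likelihoods. They too obtain each count by adding one variate per table. Gamma hierarchies of any depth are treated by Zhou, Cong and Chen (2016). Catalano and Del Sole (2025) remove the tables from the posterior of normalized hierarchies, but generate the prior measures by truncation.

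The number of tables can be proportional to the sum of the counts, and it can have infinite mean. A count $n$, however, takes only $\log n$ digits to write. For particular families, tables can be avoided with special generators (Devroye, 2009). There are also fast methods for sums from suitable fixed laws (Devroye, 1988), and generators that work from a generating function (Devroye, 1991). To our knowledge, neither a sublinear bound valid for all CRMs nor a corresponding lower bound was known.

This paper determines the cost up to logarithmic factors. Its contributions are as follows:

- For every CRM, we generate one table at an expected cost logarithmic in its size (Proposition 4.1).
- For every finite tree of CRMs, we generate the Poisson processes exactly, at a cost of about $n^{1/4}$ per level for each count $n$ (Theorem 3.2(a)).
- For non-increasing Lévy densities, we reduce this to a power of $\log n$ (Theorem 3.2(b)).
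- We show that no algorithm that learns the CRM through its Laplace exponent and the derivatives of that exponent can improve on $1/4$ (Theorem 3.3).

## 2 Preliminaries and background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Constants hidden in $O(\cdot)$ are also absolute. In particular, none depends on a Lévy measure.

### 2.1 Completely random measures

A Lévy measure is a nonzero measure $\rho$ on $(0,\infty)$ with $\int\min(1,z)\rho(dz)<\infty$. Its Laplace exponent is $\psi(u)=\int(1-e^{-uz})\rho(dz)$. For $k\ge1$ we write
$$\kappa_k(u)=|\psi^{(k)}(u)|=\int z^ke^{-uz}\rho(dz).$$
Let $\mu$ be a finite measure on a space $S$, possibly with atoms. We write $\Lambda\sim\mathrm{CRM}(\rho,\mu)$ if $\Lambda=\sum z\delta_x$, where the sum is over a Poisson process with mean measure $\rho\otimes\mu$ (Kingman, 1967). Campbell's formula gives
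$$\mathbb E\,e^{-\int f\,d\Lambda}=\exp\Big(-\int\psi(f)\,d\mu\Big),\qquad f\ge0.\tag{1}$$

### 2.2 Tables

A *table* of $\rho$ is a pair $(Z,X)$. Its weight $Z$ has law $(1-e^{-z})\rho(dz)/\psi(1)$. Given $Z$, its size $X$ is Poisson$(Z)$ conditioned to be positive. Hence
$$\mathbb P(X=m)=\frac{\kappa_m(1)}{m!\,\psi(1)},\qquad \mathbb E\,\xi^X=1-\frac{\psi(1-\xi)}{\psi(1)}.\tag{2}$$
We will often use
$$\mathbb P(X\ge Z/2\mid Z)\ge1/3.\tag{3}$$
This is trivial for $Z\le2$, and follows from Cantelli's inequality for $Z>2$.

A table *at exposure* $t$ is a table of the image of $\rho$ under $z\mapsto tz$. This image has exponent $\psi(t\,\cdot)$, and it has a non-increasing density if $\rho$ does.

### 2.3 Model of computation

We use the exact real arithmetic customary in random variate generation (Devroye, 1986). An arithmetic operation, comparison, rounding, elementary function, factorial or uniform variate costs one unit. So does a draw from the normalized base measure. Lévy measures are accessed only through *queries*. A query returns $\psi^{(k)}(u)$ for a chosen integer $k\ge0$ and real $u>0$, and also costs one unit.

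Binomial and Poisson variates have expected cost $O(1)$, uniformly in their parameters (Devroye, 1986, Chapter X). Multiplying two complex polynomials of degree $q\ge2$, or evaluating one at $q$ points, costs $O(q\log^2q)$ (von zur Gathen and Gerhard, 2013, Chapters 8 and 10).

**Note:** We count operations and queries. We make no claim about bit complexity or floating-point stability.

## 3 The model and the main results

Let $\mathcal T$ be a finite tree with root $o$ and $\ell$ levels, whose leaves are the objects. Each vertex $v$ has a Lévy measure $\rho_v$ with exponent $\psi_v$, and each leaf $i$ has an exposure $t_i>0$. Let $\mu$ be non-atomic, with mass $\theta\in(0,\infty)$. The model is
$$\Lambda_o\sim\mathrm{CRM}(\rho_o,\mu),\qquad \Lambda_{v'}\mid\Lambda_v\sim\mathrm{CRM}(\rho_{v'},\Lambda_v),\qquad N_i\mid\Lambda_i\sim\text{Poisson process}(t_i\Lambda_i).\tag{4}$$
Here $v'$ is a child of $v$, and all draws are conditionally independent. The model of Pandey and Dukkipati (2016) has $\ell=2$, unit exposures and a common Lévy measure at the leaves.

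The output consists of the distinct points $x_k$ of the processes, called dishes, and the list of nonzero counts $N_{ik}=N_i(\{x_k\})$. Proofs are collected in the appendix.

### 3.1 Marginalizing out the random measures

Working up from the leaves, put $t_v=\sum_{v'}\psi_{v'}(t_{v'})$, where the sum is over the children of $v$.

**Proposition 3.1.** *Draw a Poisson$(\theta\psi_o(t_o))$ number of dishes independently from $\mu/\theta$. For each dish $k$, set $r_{ok}=1$ and apply the following steps down the tree.*

1. *Let $n_{vk}$ be the total size of $r_{vk}$ independent tables of $\rho_v$ at exposure $t_v$.*
2. *If $v$ has children, draw $(r_{v'k})_{v'}$ from the multinomial law with $n_{vk}$ trials and probabilities $\psi_{v'}(t_{v'})/t_v$.*

*Then the processes $\sum_kn_{ik}\delta_{x_k}$ have the joint law of the $N_i$.*

For two levels this is the known representation described in the introduction, and the extension to trees is routine. The difficulty is to carry out step 1 without generating all $r_{vk}$ tables.

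### 3.2 Marginalizing out the tables

**Theorem 3.2.** *There is an absolute constant $a$ such that the processes in (4) can be generated exactly at expected cost at most*
$$C|\mathcal T|+C\ell\;\mathbb E\sum_{(i,k):\,N_{ik}>0}\big(g(N_{ik})+\log|\mathcal T|\big),$$
*where*

*(a) $g(n)=n^{1/4}\log^a(1+n)$ for arbitrary Lévy measures;*

*(b) $g(n)=\log^a(1+n)$ if $\rho_v$ has a non-increasing density for every $v\ne o$.*

No moment or regularity assumption is made in (a).

For the converse, let $\mathcal C_n$ be the following class of two-level models. The root is the gamma process, $\rho_o(dz)=z^{-1}e^{-z}dz$, and $\theta=1$. There is one object $N$, with unit exposure. Its Lévy measure $\bar\rho$ has infinite mass and a smooth density, and $\mathbb EN(S)=\int z\bar\rho(dz)\le n$.

**Theorem 3.3.** *Let $n$ be sufficiently large. Suppose that, for every model in $\mathcal C_n$, a randomized adaptive algorithm outputs a variable within total variation distance $1/10$ of $N(S)$. Then for some model in $\mathcal C_n$ its expected number of queries is at least $c(n/\log n)^{1/4}$. Computation between queries is unrestricted.*

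**Corollary 3.4.** *The optimal worst-case expected cost of exact generation over $\mathcal C_n$ is $n^{1/4}$, up to powers of $\log n$.*

**Example 1: Sums of generalized gamma processes.** The densities $\sum_q\theta_qz^{-1-d_q}e^{-z}$, with $\theta_q>0$ and $0\le d_q<1$, are non-increasing. So (b) applies at any depth, uniformly in the parameters. For instance, the member of $\mathcal C_n$ with $\bar\rho(dz)=nz^{-1}e^{-z}dz$ has $n\log2$ tables on average, while our cost is a power of $\log n$.

**Example 2: Heavy-tailed base measures.** Take two levels with $\int z\rho_o(dz)=\infty$. The expected number of tables is then infinite, and so is the expected cost of generating them one by one. The bound in (a) is finite whenever the counts of a dish have a moment of order above $1/4$. The bound in (b) needs only a moment of some positive order.

## 4 Implementation

By Section 2.2, it is enough to treat a single Lévy measure $\rho$ at exposure one.

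### 4.1 A single table

**Proposition 4.1.** *For every $\rho$, the size $X$ of a table can be generated exactly at expected cost at most $C\,\mathbb E\log(1+X)$.*

We let the customers of the table arrive over the time interval $[0,1]$, and reveal their number at the times $\dots,\frac14,\frac12,1$. Each count predicts the next to within about its square root, so each doubling can be done cheaply by rejection. This gradual revealing is in the spirit of stochastic localization (Eldan, 2013). Envelopes obtained by Fourier inversion, like ours, appear in Devroye (1986) and Barabesi and Pratelli (2012).

### 4.2 Many tables

**Proposition 4.2.** *For every $r\ge1$, the total size $\Sigma$ of $r$ independent tables can be generated exactly at expected cost at most $C\,\mathbb Eg(\Sigma)$. Here $g$ is as in Theorem 3.2(a) for arbitrary $\rho$, and as in Theorem 3.2(b) if $\rho$ has a non-increasing density.*

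We call these two versions (a) and (b). Both generate a few heavy tables one by one, and obtain the total of the light tables by Fourier inversion.

Put $h=\lceil3\log(2r)\rceil$. For $L\in\{1,2,4,\dots\}$, define
$$\chi_L(z)=(1-e^{-z/L})^h,\qquad\rho^+=\chi_L\,\rho,\qquad\rho^-=(1-\chi_L)\,\rho.$$
Tables of $\rho^+$ are *heavy* and tables of $\rho^-$ are *light*. The exponents are $\psi^+=\psi-\psi^-$ and
$$\psi^-(u)=\sum_{j=1}^h(-1)^{j-1}\binom hj\big[\psi(u+j/L)-\psi(j/L)\big].\tag{5}$$
So a query to either costs $O(h)$, and $\psi^-$ may also be queried at $u=0$. By (2), a table of $\rho$ is a mixture of a light table, with probability $p=\psi^-(1)/\psi(1)$, and a heavy one. The expected number of heavy tables is $b(L)=r(1-p)=r\,\mathbb E\chi_L(Z)$.

We choose $L$ with the help of the penalty
$$T(L)=10L^{1/3}\ \text{ in version (a)},\qquad T(L)=\log_2^3(2rL)\ \text{ in version (b)}.$$
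The algorithm is as follows.

1. Find the $L$ minimizing $b(L)+T(L)$, and let $Q$ be the minimum. To do so, try $L=1,2,4,\dots$ until $T(L)$ exceeds the best value found.
2. Draw $s\sim\mathrm{Binomial}(r,p)$. Generate $r-s$ heavy tables by Proposition 4.1.
3. If $rp<1$ or $s<rp/2$, generate $s$ light tables by Proposition 4.1. Otherwise generate their total $\Sigma^-$ by the inversion described below.
4. Return the total size.

Put $A=L^{1/3}$ in version (a) and $A=\log_2^2(2rL)$ in version (b). Let $(Z^-,X^-)$ be a light table.

**Lemma 4.3.** *There is $n_0\ge r$ such that $\mathbb P(\Sigma\ge n_0)\ge1/16$, $\log(2rL)\le C\log(1+n_0)$, and*
$$Q\le Cn_0^{1/4}\ \text{ in version (a)},\qquad Q\le C\log^3(1+n_0)\ \text{ in version (b)}.$$
*Moreover, if $L\ge2$, then $rp\,\mathbb P(Z^->L/2)\ge A$.*

For the rest of this section, assume $rp\ge1$ and fix $s\ge rp/2$. Let $\varphi$ be the characteristic function of $X^-$, and let $F$ be the distribution function of $\Sigma^-$. The precision is set by a parameter $\lambda\ge\lambda_0=C_0\log(2rL)$, where $C_0$ is a large absolute constant.

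**Lemma 4.4.** *There is an explicit $\Omega\in(0,\pi]$ such that $|\varphi(\omega)|^s\le e^{-\lambda}$ for $\Omega<|\omega|\le\pi$, and $K=1+L\Omega$ satisfies the following. In version (a), $K\le C\lambda^3Q$. In version (b), $K\le Ce^{C\sqrt\lambda}$, and $K\le C$ when $\lambda=\lambda_0$.*

**Lemma 4.5.** *The values of $\varphi$ at any $P$ points of $[0,\Omega]$ can be computed to within $e^{-2\lambda}$ at cost $(K+P)\lambda^{O(1)}$.*

**Lemma 4.6.** *At cost $K\lambda^{O(1)}$, one can deterministically construct an interval $I$ of at most $e^{\lambda/8}$ integers and a function $\tilde F$ with $|\tilde F-F|\le e^{-\lambda/2}$ on $\mathbb Z$. This function is $0$ to the left of $I$, and $1$ from the last point of $I$ onwards. Each evaluation of $\tilde F$ costs $K\lambda^{O(1)}$.*

Lemma 4.5 uses the Möbius change of variable from the Laplace inversion method of Weeks (1966). Lemma 4.6 rests on the Fourier sparsity of sums of bounded integer variables. That idea, and its use for approximate sampling by binary search, are due to Diakonikolas, Kane and Stewart (2016). Here we must also locate the significant frequencies in time nearly linear in $K$.

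The inversion is made exact by refining until a decision is certain, as in the series method (Devroye, 1986). Draw one uniform variable $U$. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, find by bisection an $m\in I$ with $\tilde F(m-1)<U\le\tilde F(m)$. This does not require $\tilde F$ to be monotone. Return $m$ as soon as
$$\tilde F(m-1)+e^{-\lambda/2}<U\le\tilde F(m)-e^{-\lambda/2}.\tag{6}$$

## 5 Optimality

The models behind Theorem 3.3 have their large jumps near a lattice. A single additional jump size, halfway between two lattice points, changes the law of $N(S)$ appreciably. We show that few queries cannot detect it.

Let $K$ now be a large integer, and put
$$B=2\sqrt{\log K},\qquad\Delta=10^4BK^2,\qquad z_j=j\Delta,\qquad y_j=(j+\tfrac12)\Delta\qquad(1\le j\le K).$$
Let $G$ be a gamma variable with shape and rate $\beta=(K+1)\Delta$. Let $w_1,\dots,w_K$ be independent $\mathcal N(B,1)$ variables. Define
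$$\rho_w(dz)=z^{-1}e^{-z}dz+\sum_{l=1}^Kw_l\,\mathbb P(z_lG\in dz),\qquad\rho_{w,j}(dz)=\rho_w(dz)+\mathbb P(y_jG\in dz).$$
Answers to queries are linear in the measure, so they are defined even if some $w_l$ is negative.

A query integrates a function $z^ke^{-uz}$ or $1-e^{-uz}$, up to sign. The key fact is that combinations of few such functions cannot oscillate much, however large the orders $k$ are.

**Lemma 5.1.** *A nontrivial real linear combination of $q$ distinct functions $z^ke^{-uz}$, with integers $k\ge0$ and real $u$, has at most $2q-1$ zeros in $(0,\infty)$.*

The proof adapts the argument of Atkinson and Sharma (1969) for Birkhoff interpolation. García-Marco and Koiran (2017) used that theory for lower bounds on sums of powers.

**Lemma 5.2.** *Consider a deterministic procedure that makes $q\le K/4$ adaptive queries. Let $P_0$ and $P_j$ be the laws of its answers under $\rho_w$ and $\rho_{w,j}$, with $w$ random. For $0<\delta<1$,*
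$$\frac1K\sum_{j=1}^Kd_{\rm TV}(P_0,P_j)\le\sqrt\delta+\frac{120\,q}{\delta K}.$$

## 6 Conclusion

Exact generation from a hierarchy of CRMs requires neither its atoms nor a list of its tables. Given the Laplace exponents and their derivatives, the optimal worst-case cost grows as the fourth root of the counts, up to logarithms. For non-increasing Lévy densities it is polylogarithmic. We have not optimized the constants or the powers of the logarithm, and a numerically stable implementation remains to be developed.

## Appendix

### Proof of Proposition 3.1

Fix measurable functions $f_i\ge0$. Put $u_i=t_i(1-e^{-f_i})$ at the leaves, and $u_v=\sum_{v'}\psi_{v'}(u_{v'})$ elsewhere. Applying (1) from the leaves upwards gives
$$\mathbb E\exp\Big(-\sum_i\int f_i\,dN_i\Big)=\exp\Big(-\int\psi_o(u_o)\,d\mu\Big).$$

The procedure in the proposition is a branching process, in which each customer at $v$ independently becomes a table at a child of $v$. Fix a dish $x$, and give each customer at leaf $i$ the factor $e^{-f_i(x)}$. We claim that the expected product of the factors descending from one customer at $v$, and from one table at $v$, are respectively
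$$1-\frac{u_v(x)}{t_v}\qquad\text{and}\qquad1-\frac{\psi_v(u_v(x))}{\psi_v(t_v)}.$$
The first formula holds at the leaves, and it implies the second by (2). Averaging the second over the children gives the first at the parent. This proves the claim.

The dishes form a Poisson process with mean measure $\psi_o(t_o)\mu$, and each is one table at the root. Hence the two Laplace functionals agree. ∎

### Proof of Proposition 4.1

*An envelope.* Let $\pi_y$ be the Poisson$(y)$ mass function. The sequences $\pi_y(j)$ and $(j-y)^2\pi_y(j)$ are the Fourier coefficients of
$$e^{y(e^{i\omega}-1)}\qquad\text{and}\qquad\big(y^2(e^{i\omega}-1)^2+ye^{i\omega}\big)e^{y(e^{i\omega}-1)}.$$
Integrating the moduli, and using $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, gives
$$\pi_y(j)\le C(1+y)^{-1/2},\qquad(j-y)^2\pi_y(j)\le C(1+y)^{1/2}.$$

For $k\ge1$, put $D=D(y,k)=1+(y-k)^2/k$. Then $(1+y)/k\le3D$. Also $k/(1+y)\le4D$, because either $y\ge k/2$ or $D\ge k/4$. Since $1+(j-k)^2/k\le2D+2(j-y)^2/k$, we obtain
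$$\pi_y(j)\le\frac{CD^2}{\sqrt k\,\big(1+(j-k)^2/k\big)}\le C_1D^2q_k(j).\tag{7}$$
Here $C_1$ is an absolute constant, and $q_k$ is the law of the integer nearest to a Cauchy variable with centre $k$ and scale $\sqrt k$. This law can be sampled and evaluated at cost $O(1)$.

We also have
$$\sum_{k\ge1}\pi_y(k)D(y,k)^2\le C\min(1,y).\tag{8}$$
Indeed, $D^2\le2+2(y-k)^4/k^2$. For $y\le1$, use $|y-k|\le k$. For $y\ge1$, use Cauchy–Schwarz with $\sum_k\pi_y(k)(y-k)^8\le Cy^4$ and $\sum_{k\ge1}\pi_y(k)k^{-4}\le120y^{-4}$. The last bound follows from $k^{-4}\le120\,k!/(k+4)!$.

*The algorithm.* Given $Z$, let $(X(u))_{0\le u\le1}$ be a Poisson counting process of rate $Z$, conditioned on $X(1)\ge1$. Let $J$ be the largest $j\ge0$ with $X(2^{-j})\ge1$. With $u=2^{-J-1}$ and $m\ge1$,
$$\mathbb P(J\ge j)=\frac{\psi(2^{-j})}{\psi(1)},\qquad\mathbb P\big(X(2u)=m\mid J\big)=\frac{u^m\kappa_m(2u)}{m!\,\big(\psi(2u)-\psi(u)\big)}.$$
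Generate $J$ and then $X(2^{-J})$ by sequential inversion.

Next take $u=2^{-J},\dots,1/2$ in turn. Given the values generated so far, with $X(u)=k\ge1$, the law of $Z$ is $z^ke^{-uz}\rho(dz)/\kappa_k(u)$. By (7), the increment $X(2u)-X(u)$ has mass function
$$\frac{u^j\kappa_{k+j}(2u)}{j!\,\kappa_k(u)}\le C_1\,\mathbb E\big[D(uZ,k)^2\mid X(u)=k\big]\,q_k(j).$$
Since $D^2$ is a quartic in $Z$, the expectation can be computed from $\kappa_k(u),\dots,\kappa_{k+4}(u)$. Generate the increment by rejection from $q_k$. The expected number of trials is the coefficient of $q_k(j)$ above. Finally, return $X(1)$.

*The cost.* Each $u\in\{1/2,1/4,\dots\}$ contributes to $\mathbb EJ$, to $\mathbb EX(2^{-J})$ and to the expected number of trials. These contributions are the integrals against $\rho(dz)/\psi(1)$ of $1-e^{-uz}$, of $uze^{-uz}$, and of $C_1$ times the left side of (8) at $y=uz$. The expected cost is therefore at most
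$$\frac C{\psi(1)}\int\sum_{j\ge0}\min(1,2^{-j}z)\,\rho(dz)\le C\,\mathbb E\big[1+\log(1+Z)\big].$$
By (3) and $X\ge1$, this is at most $C\,\mathbb E\log(1+X)$. ∎

### Proof of Lemma 4.3

The choice of $h$ gives $\chi_{L'}(z)\le1/r$ for $z\le L'$. Hence $b(L')\le1+r\,\mathbb P(Z>L')$ for every $L'$.

Let $\gamma=1/3$ in version (a) and $\gamma=0$ in version (b). Let $L'\ge1$ be the least power of two with $r\,\mathbb P(Z>L')\le L'^{\gamma}$. Then
$$Q\le1+L'^{\gamma}+T(L').$$
Suppose $L'\ge2$. By minimality and (3), the number of tables of size at least $L'/4$ is binomial with mean $m\ge(L'/2)^\gamma/3\ge1/3$. By the Paley–Zygmund inequality, it exceeds $m/2$ with probability at least $m/(4(1+m))\ge1/16$.

So $n_0=\max(r,cL'^{1+\gamma})$ satisfies $\mathbb P(\Sigma\ge n_0)\ge1/16$ for a suitable $c\le1$. This also holds for $L'=1$, because $\Sigma\ge r$. The bounds on $Q$ follow. The bound on $\log(2rL)$ then follows from $T(L)\le Q$.

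If $L\ge2$, the optimality of $L$ gives $b(L/2)-b(L)\ge T(L)-T(L/2)\ge A+1$. On the other hand,
$$b(L/2)-b(L)\le1+r\,\mathbb E\big[1-\chi_L(Z);\,Z>L/2\big]=1+rp\,\mathbb P(Z^->L/2).\qquad∎$$

### Proof of Lemma 4.4

We first bound $|\varphi|^s$ when $L\ge2$. In that case $s\,\mathbb P(Z^->L/2)\ge A/2$, by Lemma 4.3.

*Version (a).* Given $Z^-=z$, the size $X^-$ is $1+\text{Poisson}(z(1-V))$, where $V\in[0,1]$ is the arrival time of the first customer. The density of $V$ decreases, so $\mathbb P(V\le1/2)\ge1/2$. The conditional characteristic function thus has modulus at most $\frac12+\frac12e^{-z(1-\cos\omega)/2}$. Hence, for an absolute constant $c_1\le1/12$,
$$|\varphi(\omega)|^s\le\exp\big(-c_1A\min(1,L\omega^2)\big),\qquad|\omega|\le\pi.$$

*Version (b).* The density of $\rho^-$ is non-increasing. By (2), $\mathbb P(X^-=m)$ is proportional to the mean of this density at a Gamma$(m+1,1)$ variable, so it is non-increasing in $m$. Therefore $X^-$ is uniform on $\{1,\dots,Y\}$ for some random $Y$. By (3),
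$$\mathbb P(Y\ge L/4)\ge\mathbb P(X^-\ge L/4)\ge\tfrac13\,\mathbb P(Z^->L/2).$$
Given $Y$, the characteristic function has modulus at most $\pi/(Y|\omega|)$. Hence
$$|\varphi(\omega)|^s\le e^{-A/12},\qquad8\pi/L\le|\omega|\le\pi.$$

*Choice of $\Omega$.* Suppose $L\ge2$ and $\lambda\le c_1A$. In version (a), take $\Omega=\sqrt{\lambda/(c_1AL)}$, so that $K\le C\sqrt\lambda\,L^{1/3}\le C\sqrt\lambda\,Q$. In version (b), take $\Omega=\min(\pi,8\pi/L)$, so that $K\le C$.

Otherwise take $\Omega=\pi$, so that $K=1+\pi L$. The case $L=1$ is immediate, so let $\lambda>c_1A$. In version (a), $L=A^3\le C\lambda^3$. In version (b), $L\le2^{\sqrt A}\le e^{C\sqrt\lambda}$. If also $\lambda=\lambda_0$ in version (b), then $c_1A<\lambda_0\le C_0\sqrt A$, which bounds $A$ and hence $L$. ∎

### Proof of Lemma 4.5

Put $f=\psi^-/\psi^-(1)$ and $H=2hr$. In this proof and the next, $C_0$ is taken so large that each of the finitely many polynomials in $r,L,H,\lambda$ that occur is at most $e^{\lambda/8}$.

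We have $1-\chi_L(z)\le he^{-z/L}$. For $\operatorname{Re}u\ge-1/L$,
$$|1-e^{-uz}|\,e^{-z/L}\le\min(2,|u|z)\le2(2+|u|)(1-e^{-z}).$$
So $f$ is analytic for $\operatorname{Re}u>-1/L$. Since $p\ge1/r$,
$$|f(u)|\le H(2+|u|),\qquad\operatorname{Re}u\ge-1/L.\tag{9}$$

Set
$$w=1+Lu,\qquad\zeta=\frac{w-K}{w+K},\qquad R(\zeta)=\frac{f(u)}{3+w}.$$
The half-plane $\operatorname{Re}w>0$ corresponds to the disc $|\zeta|<1$. There $2+|u|\le3+|w|\le2|3+w|$, so $|R|\le2H$. All Taylor coefficients of $R$ at $0$ are therefore at most $2H$ in modulus.

By (2), $\varphi(\omega)=1-f(1-e^{i\omega})$. For $u=1-e^{i\omega}$ with $0\le\omega\le\Omega$, we have $\operatorname{Re}w\ge1$ and $|w|\le K$. Hence
$$1-|\zeta|^2=\frac{4K\operatorname{Re}w}{|w+K|^2}\ge\frac1K.$$
Truncating the series of $R$ after $q=\lceil6K\lambda\rceil$ terms changes $f(u)$ by at most $4HK(3+K)e^{-3\lambda}\le e^{-2\lambda}$.

It remains to compute these terms. Since $u=\Omega+(2K/L)\,\zeta/(1-\zeta)$, the constant term of $f(u)$ is $f(\Omega)$. For $m\ge1$, the coefficient of $\zeta^m$ is
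$$\sum_{j=1}^m\binom{m-1}{j-1}\Big(\frac{2K}L\Big)^j\frac{f^{(j)}(\Omega)}{j!}.$$
By (5), the derivatives cost $O(hq)$ in total. After division by $(m-1)!$, the sums form a single convolution. One more polynomial product, with the series of $1/(3+w)=(1-\zeta)/(3+K+(K-3)\zeta)$, gives the coefficients of $R$. Fast multipoint evaluation, in batches of $q$ points, completes the proof. ∎

### Proof of Lemma 4.6

*The interval.* By (2) and (9), $\mathbb E(1+1/L)^{X^-}\le4H$. Hence $\mathbb P(X^->x)\le4H\,2^{-x/L}$. Put $M=\lceil6L\lambda\rceil$ and $X_*=\min(X^-,M)$. Then
$$\mathbb P(X^-\ne X_*)\le\mathbb E(X^--X_*)\le\mathbb E(X^--X_*)^2\le e^{-3\lambda}.\tag{10}$$

The mean and variance of $X^-$ can be computed from $f'(0)$ and $f''(0)$. Put
$$\sigma=\sqrt{s\operatorname{Var}X^-}+M,\qquad\sigma_*=\sqrt{s\operatorname{Var}X_*}.$$
By (10), $\sigma_*\le\sigma\le\sigma_*+2M$. Let $W$ be the least power of two with $W\ge6\sigma\lambda$. Since $\sigma_*\le M\sqrt r$, we have $W\le e^{\lambda/8}$. Let $I$ consist of the $W$ integers nearest to $s\,\mathbb EX^-$.

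By Bernstein's inequality, a sum of $s$ copies of $X_*$ deviates from its mean by more than $2\sigma\lambda$ with probability at most $2e^{-2\lambda}$. Together with (10), this gives $\mathbb P(\Sigma^-\notin I)\le e^{-\lambda}$.

*The significant frequencies.* Let $\varphi_*$ be the characteristic function of $X_*$, and let $Y$ be the difference of two independent copies of $X_*$. Define
$$d(\omega)=\sqrt{s\big(1-|\varphi_*(\omega)|^2\big)}=\sqrt{s/2}\;\|e^{i\omega Y}-1\|_{L^2}.$$
This function is even and subadditive. Since $|Y|\le M$,
$$d(\omega)\le\sigma|\omega|\ \text{ for all }\omega,\qquad d(\omega)\ge\tfrac2\pi\sigma_*|\omega|\ \text{ for }|\omega|\le\pi/M.\tag{11}$$
Call $\omega$ *significant* if $d(\omega)\le\sqrt{2\lambda}$. At any other frequency $|\varphi_*|^s\le e^{-\lambda}$, so $|\varphi|^s\le2e^{-\lambda}$ by (10). By Lemma 4.5 and (10), we can compute $d$ on $[0,\Omega]$ to within $1$.

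For $\delta=2\pi,\pi,\dots,2\pi/W$, we maintain a set of points of $\delta\mathbb Z\cap[0,\Omega]$, starting from $\{0\}$. In each round, delete every point $x$ at which the computed value of $d$ exceeds $\sqrt{2\lambda}+\sigma\delta+1$. For each survivor $x$, pass $x$ to the next round, and also $x+\delta/2$ if it is at most $\Omega$.

By subadditivity and (11), $d$ is $\sigma$-Lipschitz. So $x$ is not deleted if $[x,x+\delta)$ contains a significant frequency. The final survivors therefore include every significant point of $(2\pi/W)\mathbb Z\cap[0,\Omega]$.

To count the survivors of a round, note that each has $d(x)\le E:=\sqrt{2\lambda}+\sigma\delta+2$. If two survivors satisfy $|x-x'|\le\pi/M$, then
$$\tfrac2\pi\sigma_*|x-x'|\le d(x-x')\le2E,\qquad\text{and so}\qquad\sigma|x-x'|\le\pi(E+2).$$
Since $\sigma\delta\ge1/(2\lambda)$, an interval of length $\pi/M$ contains at most $1+\pi(E+2)/(\sigma\delta)\le C\lambda^{3/2}$ survivors. At most $CK\lambda$ such intervals cover $[0,\Omega]$, and there are $O(\lambda)$ rounds. Applying Lemma 4.5 once per round, the search costs $K\lambda^{O(1)}$.

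*Inversion.* Let $\mathcal G$ be the set of final survivors and their negatives, modulo $2\pi$. Let $\tilde\varphi$ denote the computed values of $\varphi$, extended to the negatives by conjugation. For $m\in I$ other than its last point, put
$$\tilde F(m)=\operatorname{Re}\frac1W\sum_{\omega\in\mathcal G}\tilde\varphi(\omega)^s\sum_{x\in I,\;x\le m}e^{-i\omega x}.$$
Elsewhere, define $\tilde F$ as in the statement. The inner sum is geometric, so an evaluation costs $K\lambda^{O(1)}$.

With all $W$ frequencies and the exact $\varphi$, this expression would be the distribution function of $\Sigma^-$ reduced modulo $W$ into $I$. That function is within $e^{-\lambda}$ of $F$. Each omitted or approximated coefficient has error at most $2e^{-\lambda}$, by Lemmas 4.4 and 4.5 and the search above. Hence $|\tilde F-F|\le(2W+1)e^{-\lambda}\le e^{-\lambda/2}$. ∎

### Proof of Proposition 4.2

If (6) holds, then $F(m-1)<U\le F(m)$. A stage fails only if $U$ is within $e^{-\lambda/2}$ of one of $|I|+1$ values of $\tilde F$, and these values do not depend on $U$. This has probability at most $e^{-\lambda/4}$. So the inversion stops almost surely and returns $F^{-1}(U)$. The algorithm is therefore exact.

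A stage $\lambda>\lambda_0$ is reached with probability at most $e^{-\lambda/8}$, and each stage costs $K\lambda^{O(1)}$. By Lemma 4.4, the expected cost of the inversion is at most $CQ\lambda_0^{O(1)}$ in both versions.

Step 1 examines $O(Q)$ values of $L$, because $\log_2L\le T(L)$. It thus costs $O(hQ)$.

Let $\nu$ be the number of tables generated one by one. The number of heavy ones is binomial with mean $b(L)\le Q$. The number of light ones has second moment at most $2$ if $rp<1$. If $rp\ge1$, its second moment is at most $(rp)^2e^{-rp/8}\le C$, by Chernoff's bound. Since $Q\ge1$, we get $\mathbb E\nu^2\le CQ^2$. By Proposition 4.1, applied conditionally on $s$, the expected cost of these tables is at most
$$Ch\,\mathbb E\big[\nu\log(1+\Sigma)\big]\le ChQ\,\big(\mathbb E\log^2(1+\Sigma)\big)^{1/2}.$$

Since $\Sigma\ge1$, Lemma 4.3 now bounds the total expected cost by $Cg_1(n_0)\,\mathbb E\log^2(1+\Sigma)$. Here $g_1$ has the same form as $g$, with some absolute power of the logarithm. As $\mathbb P(\Sigma\ge n_0)\ge1/16$, we have $g_1(n_0)\le16\,\mathbb Eg_1(\Sigma)$.

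Increasing functions of $\Sigma$ are nonnegatively correlated. So the cost is at most $C\,\mathbb E[g_1(\Sigma)\log^2(1+\Sigma)]$, which has the required form. ∎

### Proof of Theorem 3.2

Compute the $t_v$. Store the children of each vertex in a balanced binary tree, with the partial sums of their weights $\psi_{v'}(t_{v'})$. This costs $O(|\mathcal T|)$.

Now run Proposition 3.1, visiting only the vertices with $r_{vk}>0$. Carry out step 1 by Proposition 4.1 at the root and by Proposition 4.2 elsewhere. Carry out step 2 by binomial splits down the binary tree, skipping empty branches. The output is exact, and the expected cost after preprocessing is at most
$$C+C\,\mathbb E\sum_{(v,k):\,n_{vk}>0}\big(g(n_{vk})+\log|\mathcal T|\big).$$

Every table has at least one customer. So $n_{vk}\le\sum_iN_{ik}$, where the sum is over the leaves below $v$. The function $g$ is increasing and satisfies
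$$g(m')/m'\le Cg(m)/m,\qquad1\le m\le m'.\tag{12}$$
Hence $g(n_{vk})\le C\sum_ig(N_{ik})$, summed over the same leaves. If $n_{vk}>0$, at least one of these leaves has $N_{ik}>0$. Each leaf lies below at most $\ell$ vertices, counting itself, and the bound follows. ∎

### Proof of Lemma 5.1

We use the fact that a nontrivial real combination of $m$ distinct exponentials has at most $m-1$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Chapter 1).

Call a set $\{(k,u),(k+1,u)\}$ a *domino*. The $q$ given pairs $(k,u)$ can be covered by exactly $q$ disjoint dominoes. To see this, cover them greedily in increasing order of $k$ for each $u$, and add dominoes at new values of $u$ if needed.

Suppose the combination vanishes at distinct points $x_1,\dots,x_{2q}>0$. Then the square matrix $(x_j^ke^{-ux_j})$, with $(k,u)$ ranging over the dominoes, is singular. So there is a nontrivial sum $f(u)=\sum_j\alpha_je^{-x_ju}$ with $f^{(k)}(u)=0$ at every pair in the dominoes.

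Let $Z_k\le2q-1$ be the number of real zeros of $f^{(k)}$, with multiplicity. Call a zero of $f^{(k)}$ *new* if $k=0$ or if it is not a zero of $f^{(k-1)}$. Let $\eta_k$ be the sum of $2\lfloor m/2\rfloor$ over the multiplicities $m$ of the new zeros of $f^{(k)}$. Clearly $Z_0\ge\eta_0$. We claim that
$$Z_k\ge Z_{k-1}+\eta_k,\qquad k\ge1.$$

Let $f^{(k-1)}$ have $b$ distinct zeros. These account for $Z_{k-1}-b$ zeros of $f^{(k)}$. Since $f^{(k-1)}$ tends to $0$ at $+\infty$, its derivative changes sign between any two consecutive zeros and after the last one. So at least $b$ new zeros of $f^{(k)}$ have odd multiplicity. The new zeros thus have total multiplicity at least $\eta_k+b$, which proves the claim.

A new zero $u$ of multiplicity $m$ corresponds to a maximal run of $m$ consecutive derivatives vanishing at $u$. Every domino lies in such a run, and the run contains at most $\lfloor m/2\rfloor$ dominoes. Hence $\sum_k\eta_k\ge2q$. This gives $Z_k\ge2q$ for large $k$, a contradiction. ∎

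### Proof of Lemma 5.2

*The query functions.* We may assume that exactly $q\ge1$ distinct queries are made. Up to sign, query $i$ integrates a function $k_i(z)$ of the form $z^ke^{-uz}$ with $k\ge1$, or $1-e^{-uz}$. Put
$$f_i(x)=\mathbb E\,k_i(xG)=\frac{(\beta/x)^\beta}{\Gamma(\beta)}\int_0^\infty k_i(z)\,z^{\beta-1}e^{-\beta z/x}\,dz.$$
By Laguerre's rule, the Laplace transform of a nonzero continuous function has no more real zeros inside its domain of convergence than the function has sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). Together with Lemma 5.1, this shows that
$$\text{a nontrivial combination of }1,f_1,\dots,f_q\text{ has at most }2q+1\text{ positive zeros.}\tag{13}$$

Since $2q+1<K$, the $f_i$ are linearly independent on $\{z_1,\dots,z_K\}$. Apply Gram–Schmidt with the inner product $\sum_lf(z_l)\tilde f(z_l)$ to obtain orthonormal functions $e_1,\dots,e_q$. The function $e_i$ is determined by the first $i-1$ answers.

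After subtracting known terms, the answers are in one-to-one correspondence with
$$\xi_i=\sum_l(w_l-B)\,e_i(z_l)+\begin{cases}0&\text{under }\rho_w,\\ e_i(y_j)&\text{under }\rho_{w,j}.\end{cases}$$
The correspondence is the same under all hypotheses. Given its predecessors, $\xi_i$ is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(e_i(y_j),1)$ under $P_j$, by orthonormality.

*Few midpoints are visible.* Put $\tau(x)=\sum_ie_i(x)^2$. We claim that, for every sequence of answers,
$$\#\{j:\tau(y_j)>\delta\}\le120\,q/\delta.\tag{14}$$
Since $\sum_l\tau(z_l)=q$, at most $100q/\delta$ indices have $\tau(z_j)>\delta/100$.

Consider any other $j$ with $\tau(y_j)>\delta$. Let $V=\sum_i\gamma_ie_i$, where the $\gamma_i$ are independent standard normal variables, so that $V(x)$ has variance $\tau(x)$. Then
$$\mathbb P\big(|V(y_j)|>\sqrt\delta\big)\ge0.31,\qquad\mathbb P\big(|V(z_j)|\ge\sqrt\delta\big)\le0.01.$$
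So with probability at least $0.3$, the function $V^2-\delta$ has a zero in $(z_j,y_j)$. These intervals are disjoint, and by (13) the function has at most $4q+2$ positive zeros. Taking expectations, there are at most $(4q+2)/0.3\le20q$ such indices. This proves (14).

*Total variation.* Define $P_j'$ like $P_j$, except that the shift $e_i(y_j)$ is applied only while $\sum_{i'\le i}e_{i'}(y_j)^2\le\delta$. This condition is determined before $\xi_i$ is drawn. By the chain rule, the relative entropy of $P_j'$ with respect to $P_0$ is at most $\delta/2$. By Pinsker's inequality, $d_{\rm TV}(P_0,P_j')\le\sqrt\delta/2$.

The densities of $P_j$ and $P_j'$ agree on the event $\{\tau(y_j)\le\delta\}$. Hence
$$d_{\rm TV}(P_j',P_j)\le P_j'\big(\tau(y_j)>\delta\big)\le P_0\big(\tau(y_j)>\delta\big)+\sqrt\delta/2.$$
Add the two bounds, average over $j$, and apply (14). ∎

### Proof of Theorem 3.3

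Let $K$ be the largest integer with $n':=2BK^2\Delta=8\cdot10^4K^4\log K\le n$. Then $K\ge c(n/\log n)^{1/4}$.

With probability at least $1-2/K$, all $w_l$ lie in $[0,2B]$. For such $w$, the first moments of $\rho_w$ and $\rho_{w,j}$ are at most
$$1+(K+1)\Delta+BK(K+1)\Delta\le n'.$$
So these measures define models in $\mathcal C_n$.

Fix one of these models. Apart from its gamma component, the object's measure has finitely many jumps. Each is a nominal value, $z_l$ or $y_j$, times an independent copy of $G$. Let $Y$ be the sum of the nominal values. Then $N(S)-Y$ is a sum of three orthogonal terms:

- the Poisson fluctuation, whose second moment is at most $n'$;
- the fluctuation due to the copies of $G$, whose second moment is at most $\mathbb EY\le n'$, since $\operatorname{Var}G=1/\beta$ and every nominal value is at most $\beta$;
- the mass of the gamma component, whose second moment is $3$, since $\Lambda_o(S)$ is standard exponential.

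Chebyshev's inequality gives
$$\mathbb P\big(|N(S)-Y|\ge\Delta/4\big)\le48n'/\Delta^2<0.01.$$

Let $\mathcal E$ be the set of numbers at distance at least $\Delta/4$ from $\Delta\mathbb Z$. Under $\rho_w$ we have $Y\in\Delta\mathbb Z$, so $\mathbb P(N(S)\in\mathcal E)\le0.01$.

Under $\rho_{w,j}$, the number of jumps with nominal value $y_j$ is Poisson with mean $\Lambda_o(S)$. It equals $m$ with probability $2^{-m-1}$, so it is odd with probability $1/3$. Hence $\mathbb P(N(S)\in\mathcal E)\ge1/3-0.01$.

Put $q=\lfloor10^{-8}K\rfloor$, and suppose that the algorithm makes at most $q/100$ queries on average for every model in $\mathcal C_n$. Consider the test that accepts if the algorithm stops within $q$ queries and its output lies in $\mathcal E$. We average over $w$. Under $\rho_w$, the test accepts with probability at most $0.11+2/K$. Under each $\rho_{w,j}$, it accepts with probability at least $1/3-0.12-2/K$, by Markov's inequality. For large $K$, the difference exceeds $0.1$.

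Now condition on the internal randomness of the algorithm, and apply Lemma 5.2 with $\delta=10^{-4}$. The difference, averaged over $j$, is at most $0.01+0.012$. This is a contradiction. ∎

### Proof of Corollary 3.4

The lower bound is Theorem 3.3. For the upper bound, monotonicity and (12) give $g(m)\le Cg(n)(1+m/n)$ for all $m\ge1$. In $\mathcal C_n$, the expected number of dishes is $\log(1+\bar\psi(1))\le\log(1+n)$, where $\bar\psi$ is the exponent of $\bar\rho$. The expected total count is at most $n$. Theorem 3.2(a) therefore gives expected cost at most $Cg(n)\log(1+n)$. ∎
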